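# Out of Step: Identifying Dynamics from $d+2$ Population Snapshots at Arbitrary Times

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained on population snapshots should recover the dynamics that produced them. Snapshots do not record which individual moved where, so very different dynamics can fit the same data. For an unrestricted smooth system in dimension $d$, the best existing guarantee uses $2d+3$ equally spaced snapshots and assumes that a delay map built from them is an embedding. We prove that $d+2$ snapshots suffice, at **any** distinct times. The result holds for every autonomous system that is not periodic on an open set, almost surely over the initial density. If two time gaps have an irrational ratio, the snapshots determine the entire vector field, however far apart they are. One additional snapshot also determines an unknown birth and death rate, up to a constant. Neither count can be lowered in general. Our proof limits the coincidences that a random density can have under changes of coordinates, and uses a sumset argument to show that any false model needs too many. As a consequence, for $d\ge2$ and almost every schedule, the vector field is determined up to scale even when the observation times are unknown.

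## 1 Introduction

Many experiments destroy what they measure. Single-cell sequencing, for example, yields the distribution of a population at a few times, but never the trajectory of a cell. A common response is to fit a dynamical system that carries each observed distribution to the next [14, 17]. Predictions about individuals are then trustworthy only if no other system fits equally well.

We study this uniqueness question for deterministic, time-invariant dynamics with no parametric form and no gradient structure. A single transition is uninformative about much of the motion, because a population can be rearranged without changing its distribution. Each further snapshot removes some of this freedom. How many remove all of it?

Botvinick-Greenhouse and Yang [2, question (Q3)] ask when a map is determined by its action on densities from a single evolving population. Applied to the dynamics itself, their theorem needs $2d+3$ consecutive snapshots and a hypothesis ensuring that the ratios of successive densities embed the state space. Their guarantee for vector fields uses instantaneous rates of change of the densities, which snapshots do not provide. Two challenges stand between this result and a sharp answer for general experiments.

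**Challenge 1: Counting Hidden Symmetries.** All snapshots descend from one initial density, so they cannot be treated as independent generic objects. We first show that any $d$ densities share a nontrivial infinitesimal symmetry. We then prove a converse along a single trajectory: for a random initial density, each unknown change of coordinates can create at most $d$ affine relations among the log-densities. It follows that the exact number of consecutive snapshots needed is $d+2$.

**Challenge 2: Handling Irregular Times.** With equal spacing, one unknown map is observed many times, and its Jacobian cancels in density ratios. With irregular spacing, each transition is a different unknown map that is observed once, and this cancellation is lost. We instead use the fact that the transition maps commute. The constraints on a false model can therefore be translated in time. We find finitely many translates that overlap so heavily that they force more relations than the density allows.

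**Consequences for Learning.** Our main result, Theorem 3, has three consequences.

- **Vector fields.** For almost every choice of $d+2$ times, a complete smooth vector field is determined provided it does not vanish on an open set. For $d\ge2$, this condition is necessary even under continuous observation.
- **Growth.** With $d+3$ snapshots, motion can be separated from birth and death without observing population sizes.
- **Missing time stamps.** For $d\ge2$, the observation times need not be known, nor even their order.

## 2 Background

Section 2.1 describes the dynamics and the observations. Section 2.2 states our two assumptions.

### 2.1 Data Setup

The state space $M$ is a smooth, second-countable manifold without boundary, of dimension $d\ge1$. It may be $\mathbb R^d$. *Smooth* always means $C^\infty$. A *density* is a measure with a smooth positive Lebesgue density in every chart. We write $F_\#$ for pushforward and $F^*$ for pullback.

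Time runs over $G=\mathbb Z$ or $G=\mathbb R$. A *system* consists of diffeomorphisms $\Phi_t$ of $M$ and smooth positive weights $W_t$, for $t\in G$, such that
$$\Phi_{t+s}=\Phi_t\circ\Phi_s,\qquad W_{t+s}=W_s\cdot(W_t\circ\Phi_s).$$
When $G=\mathbb R$, we require that $\Phi$ is the flow of a complete smooth vector field $v$, and that $W_t=\exp\int_0^t g\circ\Phi_s\,ds$ for a smooth growth rate $g$. The system is *conservative* if $W_t\equiv1$. An initial density $\rho$ evolves by
$$\rho_t=P_t\rho,\qquad P_t\mu=(\Phi_t)_\#(W_t\mu).$$

A *schedule* is a finite set $T\subset G$ containing $0$. We write $\Gamma$ for the additive group it generates. The *snapshots* are the densities $\rho_t$, $t\in T$, each known up to a constant factor.

**Definition 1 (Rival).** A system $(\Psi,V)$, with evolution operators $Q_t$, is a *rival on $T$* if $Q_t\rho=\kappa_t\rho_t$ for every $t\in T$, for some constants $\kappa_t>0$.

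Rivals are exactly the systems that fit the normalized snapshots perfectly. They may depend on $\rho$ in any way.

### 2.2 Assumptions

**Assumption 1 (Aperiodicity).** There is no $\gamma\in\Gamma\setminus\{0\}$ for which $\Phi_\gamma$ is the identity on a nonempty open set.

This allows equilibria, limit cycles, conserved quantities and chaos. We do not impose it on rivals.

**Assumption 2 (Random initial density).** We have $\rho=e^{\ell}\rho_*$, where $\rho_*$ is a fixed density and $\ell=\sum_{k\ge1}\xi_k\psi_k$. The $\xi_k$ are independent real random variables with Lebesgue densities. The $\psi_k$ have dense span in $C^\infty(M)$, and the series converges there almost surely.

Here $C^\infty(M)$ has the topology of uniform convergence of all derivatives on compact sets. Examples include a Gaussian process with squared-exponential kernel on $\mathbb R^d$ and a rapidly decaying random Fourier series on a torus. The perturbation may be arbitrarily small, and it may be analytic. Normalizing $\rho$ changes none of our statements.

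## 3 Counting Hidden Symmetries

Section 3.1 shows that too few snapshots always leave an ambiguity. Section 3.2 bounds the ambiguity left by a random density, and Section 3.3 applies the bound to consecutive snapshots. Proofs are collected in Appendix C.

### 3.1 Too Few Snapshots

Any $d$ densities have only $d-1$ independent ratios. The level sets of these ratios leave room for a motion that preserves every density.

**Theorem 1.** *Let $M$ be compact and orientable. For every conservative system $\Phi$ and every density $\rho$, there is a conservative rival $\Psi\ne\Phi$ in each of these cases:*

1. *$|T|\le d$, with $G=\mathbb Z$ or $G=\mathbb R$;*
2. *$G=\mathbb Z$ and $T=\{0,1,\dots,d\}$.*

No choice of initial density helps in these cases, and neither does a larger sample.

### 3.2 Relations among Log-Densities

Let $\mathcal E$ be the real vector space of germs of smooth functions at $0\in\mathbb R^d$, modulo constants. A *frame* is a germ at $0$ of a local diffeomorphism $E:\mathbb R^d\to M$. For $b\in\Gamma$, define
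$$\lambda(E,b)=\log\frac{d(E^*\rho_b)}{dz}\in\mathcal E .$$
A *relation* among a finite family $(\lambda_i)$ in $\mathcal E$ is a real vector $\alpha$ with $\sum_i\alpha_i=0$ and $\sum_i\alpha_i\lambda_i=0$.

**Lemma 1.** *Fix a system and a schedule. Under Assumption 2, the following holds almost surely. Take any $c\ge1$, any frames $E_1,\dots,E_c$, and any finite nonempty sets $B_1,\dots,B_c\subset\Gamma$ such that the points*
$$\Phi_{-b}(E_i(0)),\qquad 1\le i\le c,\ b\in B_i,$$
*are pairwise distinct. Then the relations among the germs $\lambda(E_i,b)$ form a space of dimension at most $d(c-1)$.*

Each frame supplies $d$ free functions, and one frame only fixes coordinates. The exceptional event does not depend on the frames, so the lemma applies to rivals chosen after seeing the data.

### 3.3 Consecutive Snapshots

**Theorem 2.** *Let $G=\mathbb Z$ and $T=\{0,\dots,d+1\}$, and let the system be conservative. Under Assumptions 1 and 2, almost surely the identity is the only homeomorphism of $M$ preserving each of $\rho_0,\dots,\rho_d$. Moreover, zero is the only $C^1$ vector field $X$ with $\operatorname{div}(\rho_jX)=0$ for $0\le j\le d$.*

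Thus any homeomorphism is determined by its pushforwards of these $d+1$ densities, where [2] uses $2d+2$. In particular, $\Phi_1$ is the only homeomorphism that sends $\rho_j$ to $\rho_{j+1}$ for all $0\le j\le d$. By Theorem 1, the count of $d+2$ snapshots is exact.

## 4 Handling Irregular Times

Theorem 2 relies on observing the same map repeatedly. Section 4.1 removes this requirement and adds unknown growth. Section 4.2 presents the combinatorial step, and Section 4.3 addresses sharpness.

### 4.1 Our Identifiability Result

**Theorem 3.** *Fix a system and a schedule satisfying Assumption 1. Under Assumption 2, both statements below hold almost surely.*

1. ***Motion.*** *If the system is conservative and $|T|\ge d+2$, every conservative rival satisfies $\Psi_t=\Phi_t$ for all $t\in\Gamma$. It is enough for the rival to be defined for $t\in\Gamma$.*
2. ***Motion and growth.*** *If $|T|\ge d+3$, every rival satisfies $\Psi_t=\Phi_t$, with $V_t/W_t$ constant on $M$, for all $t\in\Gamma$.*

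*In either case, if $G=\mathbb R$ and two nonzero times in $T$ have an irrational ratio, the rival has the same vector field, and the same growth rate up to an additive constant.*

The count does not depend on the lengths of the gaps or the complexity of the dynamics. The additive constant is unavoidable because population sizes are unobserved. The restriction to $\Gamma$ reflects aliasing: two flows with the same time-one map look identical at all integer times.

### 4.2 Overlapping Copies of the Schedule

Let $q$ be the number of unknown scalar functions: $q=d$ for motion and $q=d+1$ for motion and growth. Translating the schedule by each element of a finite set $A\subset\Gamma$ involves the times in $A+T$. Define
$$\delta(A)=|A+T|-|A|-q.$$
A small value means that the translates overlap heavily.

**Lemma 2.** *Suppose $|T|\ge q+2$, and let $r$ be the rank of $\Gamma\cong\mathbb Z^r$.*

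1. *Every finite nonempty $A\subset\Gamma$ satisfies $\delta(A)\ge |A|^{1-1/r}/(q+1)$.*
2. *There is a finite nonempty set $S_*\subset\Gamma$ with $\delta(S_*)<|S_*|$ such that $\delta(A)\ge|A|$ whenever $0<|A|<|S_*|$. The differences of elements of $S_*$ generate $\Gamma$.*

To use the lemma, we follow one trajectory of a rival and group its points by the true trajectory they lie on. Lemma 1 gives an inequality that no splitting of $S_*$ can satisfy. Every translate of $S_*$ therefore stays on one true trajectory, and hence so does all of $\Gamma$. A final relation with six terms shows that the two systems move along this trajectory at the same pace.

### 4.3 Sharpness

Theorem 1 shows that the first count is optimal in discrete time. Requiring the rival to be a flow does not lower it, and growth does cost an extra snapshot.

**Proposition 1.** *On $M=\mathbb R^d$ there are examples of each of the following kinds satisfying Assumptions 1 and 2.*

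1. *For $d\ge2$: a conservative flow and $d+1$ times such that, almost surely, some conservative rival flow differs from it at an observed time.*
2. *For $d\ge1$: a system with growth and $d+2$ times such that, almost surely, some rival has different motion at an observed time.*

## 5 Consequences for Learning

In this section time is continuous, all systems are conservative, and Assumption 2 holds. "Almost every schedule" refers to Lebesgue measure on the nonzero times $(t_1,\dots,t_{d+1})$.

**Which Vector Fields Can Be Learned?** For $d\ge2$, either $d+2$ snapshots suffice or no amount of observation does.

**Corollary 1.** *Let $v$ be a complete smooth vector field. If its zero set has empty interior, then for almost every schedule of $d+2$ times, the snapshots almost surely determine $v$ among all complete smooth vector fields. If $d\ge2$ and $v$ vanishes on a nonempty open set, even the whole curve $(\rho_t)_{t\in\mathbb R}$ does not determine $v$.*

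**Missing Time Stamps.** A rival gains essentially nothing by choosing its own observation times.

**Corollary 2.** *Let $d\ge2$, and let $v$ be complete and smooth, with a zero set of empty interior. For almost every schedule of $d+2$ times, the following holds almost surely. Suppose the flow $\Psi$ of a complete smooth field $w$ satisfies*
$$(\Psi_{t_j'})_\#\rho=\rho_{t_j},\qquad 1\le j\le d+1,$$
*for some real numbers $t'_j$. Then $w=cv$ for a constant $c\neq0$, and $\Phi_{t_j-ct_j'}=\mathrm{id}$ for every $j$.*

Unless the entire flow is periodic, the time stamps are therefore recovered up to the unit and direction of time.

**Learning from Samples.** Uniqueness makes distribution matching consistent over any compact class, including infinite-dimensional ones.

**Corollary 3.** *Let $M$ be a compact connected Riemannian manifold, and normalize $\rho$. Suppose Assumption 1 holds, $|T|\ge d+2$, and $\Gamma$ is dense in $\mathbb R$. Let $\mathcal V$ be a $C^\infty$-compact set of vector fields containing $v$. Given empirical measures $\hat\rho_t$ of $n$ independent samples from each snapshot, choose*
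$$\hat v_n\in\arg\min_{w\in\mathcal V}\ \sum_{t\in T}\mathcal W_1\big((\Psi_t^w)_\#\hat\rho_0,\hat\rho_t\big),$$
*where $\Psi^w$ is the flow of $w$ and $\mathcal W_1$ is Wasserstein distance. Then $\hat v_n\to v$ in $C^\infty$ almost surely.*

## 6 Related Work and Discussion

The closest result is that of Botvinick-Greenhouse and Yang [2]. Our question also connects to trajectory inference [5, 7, 9, 18], delay embeddings [1, 12, 16], and measure-preserving ambiguities in representation learning [8, 13, 19]. Appendix A gives details and credits the techniques we use.

We have shown that $d+2$ is the least number of snapshots that works for every schedule, and that unknown growth raises it to $d+3$. For a particular irregular schedule, we do not decide whether $d+1$ snapshots can suffice for motion. Theorem 3 also requires smooth rivals, does not cover diffusion, and gives no convergence rate.

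---

# Appendix

Appendix A expands on earlier work, and Appendix B lists notation. Appendix C contains the proofs, which use two auxiliary lemmas from Appendix D.

## A Related Work

**Recovery from finitely many densities.** On a compact manifold, [2, Section 3] proves that $m>2d+1$ generic densities and their pushforwards determine a $C^1$ diffeomorphism. When the densities form an orbit of a map $h$, it assumes that $(\rho/h_\#\rho,h)$ belongs to the generic set in Takens' theorem. That theorem does not by itself verify the assumption, since the observable depends on $h$. Our results replace this hypothesis with Assumptions 1 and 2, reach the optimal count, and allow irregular times and unknown growth. The density-ratio step in our proof of Theorem 2 is the one used in [2], and earlier in nonlinear ICA [8].

**Trajectory inference.** Weinreb et al. [18] describe rotational motion and unknown birth and death rates as sources of ambiguity. Positive results for stochastic dynamics typically restrict the drift, for example to gradients [7, 9] or linear functions [5]. Those works allow diffusion, so they are complementary to ours. For analytic parametric models, Sontag [15] bounds the number of experiments by the number of parameters. Our count depends only on the state dimension.

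**Measure-preserving ambiguities.** Maps that preserve a family of distributions obstruct identification in generative modeling [19], domain translation [13], and counterfactual inference [3]. Theorem 1 uses the same obstruction, realized by a vector field of Nambu type [11].

**Techniques.** Generic observability results [1, 12, 16] recover a state from measurements along its trajectory. Lemma 1 combines the probabilistic notion of genericity in [12] with the classical dimension count behind multijet transversality [4]. Choosing a smallest poorly expanding set in Lemma 2 is in the spirit of Hamidoune's isoperimetric method [6]. We also use the discrete Loomis–Whitney inequality [10]: for finite $A\subset\mathbb Q^r$ with $r\ge2$,
$$|A|^{r-1}\le\prod_{i=1}^r|\pi_i(A)|,$$
where $\pi_i$ deletes coordinate $i$.

## B Glossary

| Symbol | Meaning |
|---|---|
| $M,\ d$ | State space and its dimension |
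| $G,\ T$ | Time group and observation schedule |
| $\Gamma,\ r$ | Group generated by $T$, and its rank |
| $\Phi_t,\ W_t,\ P_t$ | True motion, weight and evolution operator |
| $\Psi_t,\ V_t,\ Q_t$ | The same objects for a rival |
| $\rho=e^\ell\rho_*$ | Random initial density |
| $\mathcal E$ | Smooth germs modulo constants |
| $\lambda(E,b)$ | Log-density of $\rho_b$ in the frame $E$ |
| $q$ | $d$ without growth, $d+1$ with growth |
| $\delta(A)$ | $\lvert A+T\rvert-\lvert A\rvert-q$ |

## C Proofs

### C.1 Proofs for Section 3

#### Proof of Theorem 1

In case 1, Lemma 3 gives a vector field $X\not\equiv0$ whose flow $\varphi_\varepsilon$ preserves every $\rho_t$, $t\in T$. This flow is complete because $M$ is compact.

If some $\varphi_\varepsilon$ fails to commute with some $\Phi_t$, set $\Psi_t=\varphi_\varepsilon\circ\Phi_t\circ\varphi_\varepsilon^{-1}$ for all $t$. Otherwise choose $\varepsilon$ with $\varphi_\varepsilon\neq\mathrm{id}$ and set $\Psi_t=\Phi_t\circ\varphi_{\varepsilon t}$. Either way, $\Psi$ is a conservative system different from $\Phi$, and $(\Psi_t)_\#\rho=\rho_t$ on $T$.

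In case 2, apply Lemma 3 to $\rho_0,\dots,\rho_{d-1}$ and choose $\varphi_\varepsilon\ne\mathrm{id}$. The map $\Psi_1=\Phi_1\circ\varphi_\varepsilon$ sends $\rho_j$ to $\rho_{j+1}$ for $0\le j<d$. Its iterates form the required rival. ∎

#### Proof of Lemma 1

Fix a countable atlas. There are countably many choices of $c$, the sets $B_i$, and charts containing the points $E_i(0)$. It suffices to treat one choice. Write
$$n=\sum_i|B_i|,\qquad R=d(c-1)+1,\qquad N_k=\binom{d+k}{d}.$$
A violation consists of frames and an $R\times n$ matrix $\alpha$ of rank $R$ whose rows are relations.

**Fixing one frame.** Precomposing all frames with the same local diffeomorphism $H$ of $(\mathbb R^d,0)$ replaces each $\lambda$ by $\lambda\circ H+\log|\det DH|$. Relations are preserved because their coefficients sum to zero. We may therefore assume that $E_1(z)=y+z$ in its chart.

**Counting Taylor coefficients.** The Taylor coefficients of $\lambda(E_i,b)$ of orders $1,\dots,k$ depend on $E_i$ only through its Taylor polynomial of order $k+1$. Let $\zeta$ consist of $\alpha$, the point $y$, and these polynomials for $E_2,\dots,E_c$. Retain only the following open conditions:

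- the base points lie in their charts, and the linear parts are invertible;
- the points $\Phi_{-b}(E_i(0))$ are distinct;
- $\alpha$ has rank $R$.

Then $\zeta$ ranges over an open subset $Z$ of a Euclidean space of dimension
$$p=Rn+d+d(c-1)N_{k+1}.$$
Let $\Theta(\zeta,\ell)$ list the Taylor coefficients of orders $1,\dots,k$ of the $R$ linear combinations specified by $\alpha$. It takes values in $\mathbb R^D$, where $D=R(N_k-1)$. Since $N_k\to\infty$, $N_{k+1}/N_k\to1$ and $R>d(c-1)$, we can fix $k$ with $D>p$. A violation gives a zero of $\Theta(\cdot,\ell)$.

**Surjectivity.** We have $E^*\rho_b=(\Phi_{-b}\circ E)^*(W_be^\ell\rho_*)$. Hence
$$\lambda(E,b)=\ell\circ\Phi_{-b}\circ E+\text{a term independent of }\ell .$$
Thus $\Theta(\zeta,\ell)=\Theta_0(\zeta)+L_\zeta\ell$ with $L_\zeta$ linear. This map is jointly continuous and smooth in $\zeta$.

The Taylor polynomials of $\ell$ at $n$ distinct points can be prescribed independently. Composition with a local diffeomorphism is an isomorphism on Taylor polynomials of order $k$. Since $\alpha$ has rank $R$, each $L_\zeta$ is onto. By Lemma 4, $\Theta(\cdot,\ell)$ almost surely has no zero. ∎

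#### Proof of Theorem 2

Define $\Lambda:M\to\mathbb R^d$ by $\Lambda_j=\log(\rho_j/\rho_0)$ for $1\le j\le d$. Up to a deterministic function, $\Lambda_j$ equals $\ell\circ\Phi_{-j}-\ell$.

By Assumption 1 and the Baire category theorem, the nonperiodic points form a dense $G_\delta$ set. Fix a countable dense subset of it. At each point $x$ of this subset, the points $\Phi_{-j}(x)$, $0\le j\le d$, are distinct. The affine map $\ell\mapsto D\Lambda(x)$ is therefore onto the $d\times d$ matrices.

Its linear part is already onto on the span of $\psi_1,\dots,\psi_J$ for some $J$. After conditioning on the other coefficients, $D\Lambda(x)$ has an absolutely continuous law, so it is almost surely invertible. Thus, almost surely, the open set $\Omega$ where $D\Lambda$ is invertible is dense. Fix such a $\rho$ for which Lemma 1 also holds.

If $\operatorname{div}(\rho_jX)=0$ for all $0\le j\le d$, the product rule gives $D\Lambda\,X=0$. Then $X$ vanishes on $\Omega$, and hence everywhere.

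Now let a homeomorphism $\varphi$ preserve $\rho_0,\dots,\rho_d$. It preserves their ratios almost everywhere, so $\Lambda\circ\varphi=\Lambda$ by continuity. On the dense open set $\Omega\cap\varphi^{-1}(\Omega)$, the inverse function theorem shows that $\varphi$ is a smooth local diffeomorphism.

Choose $x$ in this set such that $x$ and $\varphi(x)$ are nonperiodic and $x$ is not on the boundary of any closed set $\{\varphi=\Phi_b\}$, $b\in\mathbb Z$. Such points are dense by the Baire theorem. Let $E$ be a frame with $E(0)=x$.

If $\varphi(x)$ is outside the orbit of $x$, Lemma 1 applies to $E$ and $\varphi\circ E$ with $B_1=B_2=\{0,\dots,d\}$. The identities $\lambda(E,j)=\lambda(\varphi\circ E,j)$ are $d+1$ independent relations, a contradiction.

Hence $\varphi(x)=\Phi_{-b}(x)$ for some $b$, and the two maps agree near $x$. There we have $\rho_b=\varphi^*\rho_0=\rho_0$. Lemma 1 with $c=1$ forces $b=0$. So $\varphi$ fixes a dense set and is the identity. ∎

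### C.2 Proofs for Section 4

#### Proof of Lemma 2

We use the elementary inequality $|A+B|\ge|A|+|B|-1$ for finite nonempty sets of reals.

**Part 1.** Put $\beta=|A+T|-|A|$. Then $\beta\ge q+1$, so $\delta(A)=\beta-q\ge\beta/(q+1)$. It remains to show $\beta\ge|A|^{1-1/r}$, which is immediate when $r=1$.

For $r\ge2$, choose a basis $\tau_1,\dots,\tau_r\in T$ of the rational span of $\Gamma$, and use it as coordinates. Each line parallel to $\tau_i$ that meets $A$ contains a point of $(A+\tau_i)\setminus A$. Since $0\in T$, this gives $\beta\ge|\pi_i(A)|$. The Loomis–Whitney inequality yields $\beta^r\ge|A|^{r-1}$.

**Part 2.** A box of side $L$ in $\Gamma\cong\mathbb Z^r$ has size $L^r$ and $\delta=O(L^{r-1})$. So nonempty sets with $\delta(S)<|S|$ exist. Let $S_*$ be one of smallest size.

Suppose its differences generate a proper subgroup $H$ of $\Gamma$. Both $T\cap H$ and $T\setminus H$ are nonempty, because $T$ contains $0$ and generates $\Gamma$. Their sums with $S_*$ are disjoint, because $S_*$ lies in one coset of $H$. Therefore
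$$|S_*+T|\ge2|S_*|+|T|-2\ge2|S_*|+q,$$
which contradicts $\delta(S_*)<|S_*|$. ∎

#### Proof of Theorem 3

We prove both parts together. Set $q=d$ in part 1, where $W=V=1$, and $q=d+1$ in part 2. Fix a density for which Lemma 1 holds, and fix any rival.

**Step 1: Choosing a base point.** Consider the countably many maps $\Phi_{-a}\circ\Psi_{-s}$ with $a,s\in\Gamma$. The set where two of them agree is closed, so its boundary is nowhere dense. By the Baire theorem, the points outside all these boundaries are dense. Fix such a point $x$. Any two of these maps that agree at $x$ then agree near $x$. We use a chart centered at $x$ to regard their germs as frames.

Call $s,s'\in\Gamma$ *equivalent* if $\Psi_{-s}=\Phi_{-a}\circ\Psi_{-s'}$ near $x$ for some $a\in\Gamma$. This is an equivalence relation. Choose a representative of each class, taking $0$ for its own class. If $s_0$ represents the class of $s$, put $E_s=\Psi_{-s_0}$. Then
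$$\Psi_{-s}=\Phi_{-a(s)}\circ E_s\quad\text{near }x \tag{1}$$
for some $a(s)\in\Gamma$. Assumption 1 makes $a(s)$ unique, and $a(0)=0$.

The points $\Phi_{-b}(E(x))$ are distinct as $E$ ranges over the representative frames and $b$ over $\Gamma$. Indeed, an equality between two such points extends to a neighborhood of $x$. The two classes then coincide, and Assumption 1 makes the two values of $b$ equal. Thus Lemma 1 applies to any finite collection of these frames.

Define the subgroup
$$\Pi=\{p\in\Gamma:\Psi_p=\mathrm{id}\text{ near }x\}.$$
By (1), if $s$ and $s'$ are equivalent and $a(s)=a(s')$, then $s-s'\in\Pi$.

**Step 2: Translating the constraints.** The definition of $Q_t$ gives $\Psi_t^*(Q_t\nu)=V_t\nu$. Consequently, for every density $\mu$,
$$\Psi_{-s}^*\mu=V_{-s}\,Q_s\mu,\qquad\text{and likewise}\qquad\Phi_{-a}^*\mu=W_{-a}\,P_a\mu .$$
Take $\mu=\rho_t=\kappa_t^{-1}Q_t\rho$ with $t\in T$, and pull it back by both sides of (1). Near $x$, we obtain
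$$\kappa_t^{-1}V_{-s}\,Q_{s+t}\rho=(W_{-a(s)}\circ E_s)\,E_s^*\rho_{a(s)+t}.$$
Let $\theta_p\in\mathcal E$ be the log-density of $Q_p\rho$ in our chart. Let $u_s\in\mathcal E$ be the germ of $\log V_{-s}-\log(W_{-a(s)}\circ E_s)$. Then
$$\lambda\big(E_s,a(s)+t\big)=u_s+\theta_{s+t}\qquad(s\in\Gamma,\ t\in T). \tag{2}$$
In part 1, every $u_s$ is zero.

**Step 3: A counting inequality.** Let $S\subset\Gamma$ be finite and nonempty, with elements distinct modulo $\Pi$. Join $s,s'\in S$ by an edge if they are equivalent and $a(s)+T$ meets $a(s')+T$. Let $S_1,\dots,S_m$ be the connected components, and put $A_j=a(S_j)$. By Step 1, $|A_j|=|S_j|$.

The number of distinct pairs $(E_s,a(s)+t)$ with $s\in S$ and $t\in T$ is
$$n=\sum_{j=1}^m|A_j+T|.$$
These pairs involve at most $m$ frames. By Lemma 1, the affine span of the corresponding germs $\lambda$ has dimension at least $n-1-d(m-1)$.

For an upper bound, define
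$$\mathcal D_S=\operatorname{span}\{\theta_p-\theta_{p'}:p,p'\in S+T\}.$$
If $s$ and $s'$ are joined, (2) gives $u_s-u_{s'}\in\mathcal D_S$. So all the germs coming from one component are equal modulo $\mathcal D_S$. In part 1, the germs from all components are equal modulo $\mathcal D_S$. In both cases the affine span has dimension at most $\dim\mathcal D_S+(q-d)(m-1)$.

Comparing the bounds gives $n\le\dim\mathcal D_S+1+q(m-1)$. Subtracting $|S|+qm$ yields
$$\sum_{j=1}^m\delta(A_j)\le\dim\mathcal D_S+1-|S|-q. \tag{3}$$

**Step 4: The rival has no local period.** We show that $\Pi=\{0\}$. For $p\in\Pi$ and $s\in\Gamma$, we have $Q_{s+p}\rho=V_p\,Q_s\rho$ near $x$. Hence $\theta_{s+p}=\theta_s+\log V_p$.

The germs $\log V_p$, $p\in\Pi$, span a space of dimension at most $q-d$. In part 1 they vanish. In part 2 there are two cases.

- If $\Pi$ is generated by one element $p_0$, then $\log V_{kp_0}=k\log V_{p_0}$ near $x$.
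- Otherwise $G=\mathbb R$ and $\Pi$ contains two rationally independent times. Every point in some neighborhood of $x$ is fixed at a dense set of times, and hence at all times. There $\log V_p=p\tilde g$, where $\tilde g$ is the rival's growth rate.

Let bars denote images in $\Gamma/\Pi$. We have shown that $\dim\mathcal D_S\le|\bar S+\bar T|-1+(q-d)$. Combine this with (3), Lemma 2(1), and the subadditivity of $y\mapsto y^{1-1/r}$ on positive numbers:
$$\frac{|S|^{1-1/r}}{q+1}\le|\bar S+\bar T|-|\bar S|-d. \tag{4}$$

Suppose $\Pi\ne\{0\}$. Then $\Gamma/\Pi\cong\mathbb Z^{r'}\times F$ with $F$ finite and $r'<r$. Let $S$ be a set of representatives of $\{0,\dots,L-1\}^{r'}\times F$.

If $r'=0$, the right side of (4) is $-d$, which is impossible. If $r'\ge1$, the right side is $O(L^{r'-1})$, while the left side is at least $L^{r'-r'/r}/(q+1)$. Since $r'/r<1$, this is impossible for large $L$. Thus $\Pi=\{0\}$.

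**Step 5: There is only one class.** Inequality (3) now applies to every finite nonempty $S$. Since $\dim\mathcal D_S\le|S+T|-1$, it gives
$$\sum_{j=1}^m\delta(A_j)\le\delta(S).$$
Let $S$ be any translate of the set $S_*$ in Lemma 2. If $m\ge2$, every $A_j$ is smaller than $S_*$, and so
$$\sum_j\delta(A_j)\ge\sum_j|A_j|=|S|>\delta(S),$$
a contradiction. Each translate of $S_*$ therefore lies in one class. Adding a difference of two elements of $S_*$ never changes the class of an element, and these differences generate $\Gamma$. Hence there is only one class.

**Step 6: The clocks agree.** Now $E_s=\mathrm{id}$ for all $s$, and $a:\Gamma\to\Gamma$ is injective. Write $\lambda_b=\lambda(\mathrm{id},b)$. By Lemma 1 with $c=1$, these germs are affinely independent.

Take distinct $t_1,t_2,t_3\in T$ and put $a_i=a(t_i)$. By (2),
$$\lambda_{a_1+t_2}+\lambda_{a_2+t_3}+\lambda_{a_3+t_1}=\lambda_{a_2+t_1}+\lambda_{a_3+t_2}+\lambda_{a_1+t_3},$$
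since both sides equal $\sum_i u_{t_i}+\sum_{i<j}\theta_{t_i+t_j}$. Affine independence forces the two multisets of indices to agree.

The index $a_1+t_2$ differs from $a_3+t_2$ because $a$ is injective. It differs from $a_1+t_3$ because $t_2\ne t_3$. Therefore $a_1+t_2=a_2+t_1$. Since $|T|\ge3$, we can take $t_2=0$ and let $t_1$ be any nonzero element of $T$. This gives $a(t)=t$ on $T$.

By (1), $\Psi_{-t}(x)=\Phi_{-t}(x)$ for $t\in T$. The admissible points $x$ are dense, so $\Psi_t=\Phi_t$ on $M$. Definition 1 then gives $V_t=\kappa_tW_t$ for $t\in T$.

The times at which $\Psi_t=\Phi_t$ and $V_t/W_t$ is constant form a subgroup, which therefore contains $\Gamma$. For flows this subgroup is closed. If $T$ contains two times with an irrational ratio, it is all of $\mathbb R$. Differentiating at $t=0$ proves the last assertion.

Finally, the proof of part 1 used the rival only at times in $\Gamma$. ∎

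#### Proof of Proposition 1

For any $\varepsilon>0$, Assumption 2 can be met on $\mathbb R^d$ with $\|\ell\|_{C^1}\le\varepsilon$ surely. Take compactly supported $\psi_k$ with dense span, and take $\xi_k$ uniform on an interval so short that $\|\xi_k\psi_k\|_{C^k}\le\varepsilon2^{-k}$.

**Part 1.** Let $\Phi_t(x)=x+te_1$ and $T=\{0,\dots,d\}$. Let $B$ be the open ball of radius $1/4$ centered at $y=e_1/2$, and put $f=\log(\rho_1/\rho_0)$.

Take $\rho_*$ to be a Gaussian multiplied by the exponential of a smooth bump supported in $B-e_1$ and peaking at $y-e_1$. If the bump is tall enough, then $f(y)>\max_{\partial B}f$ whenever $\|\ell\|_\infty\le1$. Choose $c$ strictly between these two values and put $U=\{x\in B:f(x)>c\}$.

Apply Lemma 3 on $U$ to $\rho_0,\dots,\rho_{d-1}$. Since $d\ge2$, the resulting field $X$ satisfies $Xf=0$. Choose $x_0$ with $X(x_0)\ne0$. Choose a smooth function $\eta$ that equals $1$ at $f(x_0)$ and vanishes on a neighborhood of $(-\infty,c]$. The field $\eta(f)X$ is nonzero, has compact support in $U$, and preserves the same densities. A short-time map $\varphi\ne\mathrm{id}$ of its flow is therefore supported in $B$ and preserves $\rho_0,\dots,\rho_{d-1}$.

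Define $\chi=\Phi_n\circ\varphi\circ\Phi_{-n}$ on $B+ne_1$ for each integer $n\ge1$, and $\chi=\mathrm{id}$ elsewhere. This is a diffeomorphism. Checking each slab $n\le x_1\le n+1$ gives
$$\chi\circ\Phi_1\circ\chi^{-1}=\Phi_1\circ\varphi .$$
Thus the flow $\Psi_t=\chi\circ\Phi_t\circ\chi^{-1}$ is a rival on $T$, and $\Psi_1\ne\Phi_1$.

**Part 2.** Let $G=\mathbb Z$, $T=\{0,\dots,d+1\}$, and $\Phi_1=A=\operatorname{diag}(2,\dots,d+1)$. Let $\rho_*$ be standard Gaussian, and choose $W_1$ so that $P_1\rho_*=e^{\langle\mathbf 1,x\rangle}\rho_*$. Then
$$f(x):=\log(\rho_1/\rho_0)(x)=\langle\mathbf 1,x\rangle+\ell(A^{-1}x)-\ell(x).$$
Weights cancel in ratios, so $\log(\rho_{j+1}/\rho_j)=f\circ A^{-j}$.

The map $\Lambda=(f\circ A^{-j})_{j=0}^{d-1}$ is an invertible Vandermonde linear map plus a smooth map with Lipschitz constant $O(\varepsilon)$. For small $\varepsilon$ it is a diffeomorphism of $\mathbb R^d$. Define
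$$\varphi=\Lambda^{-1}\circ(\Lambda+\mathbf 1)\ne\mathrm{id},\qquad K\mu=\varphi_\#\Big(\frac{\varphi^*\rho}{\rho}\,\mu\Big).$$
Then $K\rho=\rho$. For $0\le j\le d$, the function $\log(\rho_j/\rho)$ is the sum of the first $j$ coordinates of $\Lambda$. Hence $K\rho_j=e^{-j}\rho_j$.

The operator $Q_1=P_1K$ therefore sends $\rho_j$ to a multiple of $\rho_{j+1}$ for $0\le j\le d$. It generates a rival on $T$ with motion $A\circ\varphi\neq A$. ∎

### C.3 Proofs for Section 5

#### Proof of Corollary 1

Suppose the zero set of $v$ has empty interior. Choose a countable dense set of points where $v\ne0$. At each of them, the periods form a proper closed subgroup of $\mathbb R$, which is countable. Any $\Phi_t$ that is the identity on a nonempty open set fixes one of these points. So the set $\mathcal P$ of such times, which includes $0$, is countable.

For almost every $(t_1,\dots,t_{d+1})$, no nontrivial integer combination lies in $\mathcal P$. The times are then rationally independent and Assumption 1 holds. Theorem 3 applies.

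Conversely, suppose $d\ge2$ and $v$ vanishes on a coordinate ball. Choose a nonzero smooth $\eta$ with compact support in that ball, and set $X=\rho^{-1}(\partial_2\eta,-\partial_1\eta,0,\dots,0)$ in those coordinates. This nonzero field preserves $\rho$ and commutes with $v$. Hence $v+X$ is complete and produces the same density at every time. ∎

#### Proof of Corollary 2

Choose the schedule as in the preceding proof, so that $t_1,\dots,t_{d+1}$ freely generate $\Gamma$. Define a homomorphism $\iota:\Gamma\to\mathbb R$ by $\iota(t_j)=t_j'$. The maps $\Psi_{\iota(s)}$ form a conservative rival defined on $\Gamma$. Theorem 3 gives $\Psi_{\iota(s)}=\Phi_s$.

The closed subgroup $\{(t,t'):\Phi_t=\Psi_{t'}\}$ of $\mathbb R^2$ thus contains the graph of $\iota$, a free abelian group of rank $d+1\ge3$. It cannot be discrete. A nondiscrete closed subgroup of $\mathbb R^2$ contains a line through the origin. Differentiating along this line gives $\alpha v=\beta w$ for some $(\alpha,\beta)\ne(0,0)$.

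Neither field is zero, since $\Psi_{t'_1}=\Phi_{t_1}\ne\mathrm{id}$. Hence $w=cv$ with $c\ne0$. It follows that $\Phi_{ct'_j}=\Psi_{t'_j}=\Phi_{t_j}$. ∎

#### Proof of Corollary 3

Almost surely, the conclusion of Theorem 3 holds and each $\hat\rho_t$ converges weakly to $\rho_t$. The objective at $v$ then tends to zero, and so does the objective at $\hat v_n$.

Suppose a subsequence of $\hat v_n$ converges to $w\in\mathcal V$. The corresponding flows converge uniformly at each $t\in T$. Passing to the limit in the objective gives $(\Psi_t^w)_\#\rho=\rho_t$ on $T$, so $w=v$. Compactness of $\mathcal V$ completes the proof. ∎

## D Auxiliary Lemmas

**Lemma 3.** *Let $\mu_0,\dots,\mu_{k-1}$ be densities on an orientable $d$-manifold, with $1\le k\le d$. There is a smooth vector field $X\not\equiv0$ such that $\mathcal L_X\mu_j=0$ and $X\log(\mu_j/\mu_0)=0$ for every $j$, where $\mathcal L_X$ is the Lie derivative.*

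*Proof.* Regard the densities as volume forms and put $f_j=\log(\mu_j/\mu_0)$. Let $m\le d-1$ be the maximum rank of $(df_1,\dots,df_{k-1})$, attained at $x$. Choose $h_1,\dots,h_m$ among the $f_j$ with independent differentials at $x$. Extend this list to smooth functions $h_1,\dots,h_{d-1}$ with independent differentials at $x$. Define $X$ by the contraction identity
$$i_X\mu_0=dh_1\wedge\dots\wedge dh_{d-1},$$
where the right side is $1$ if $d=1$.

Then $X(x)\ne0$ and $\mathcal L_X\mu_0=d(i_X\mu_0)=0$. Also
$$(Xf_j)\mu_0=df_j\wedge i_X\mu_0=0,$$
because this wedge contains $m+1$ differentials from a family of rank at most $m$. Since $\mu_j=e^{f_j}\mu_0$, we get $\mathcal L_X\mu_j=0$. ∎

**Lemma 4.** *Let $Z\subset\mathbb R^p$ be open and let $D>p$. Suppose $\Theta:Z\times C^\infty(M)\to\mathbb R^D$ is jointly continuous, is smooth in its first argument, and has the form $\Theta(\zeta,\ell)=\Theta_0(\zeta)+L_\zeta\ell$ with every $L_\zeta$ linear and onto. Under Assumption 2, $\Theta(\cdot,\ell)$ almost surely has no zero.*

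*Proof.* Let $Z_J$ be the open set where $L_\zeta$ is onto on $\operatorname{span}(\psi_1,\dots,\psi_J)$. Since the $\psi_k$ have dense span and the target is finite-dimensional, $Z=\bigcup_JZ_J$. The event that a zero exists in $Z_J$ is measurable, because $Z_J$ is a countable union of compact sets and $\Theta$ is continuous.

Condition on $\xi_k$ for $k>J$. The map
$$(\zeta,\xi_1,\dots,\xi_J)\mapsto\Theta(\zeta,\ell)$$
is a smooth submersion on $Z_J\times\mathbb R^J$. Its zero set is a manifold of dimension $p+J-D<J$, so its projection to $\mathbb R^J$ has Lebesgue measure zero. The conditional law of $(\xi_1,\dots,\xi_J)$ is absolutely continuous. A zero in $Z_J$ therefore has probability zero, and a union over $J$ finishes the proof. ∎
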